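# The Range of the Price of Synchrony: Best and Worst Networks for Non-Identical Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bamieh and Gayme showed that the transient resistive losses of identical generators do not depend on the network that joins them. We ask how much the network can matter when the generators differ. We keep their model: linearized swing equations, no loads, a common resistance-to-reactance ratio and independent white disturbances. The positive inertias, positive dampings and disturbance strengths are arbitrary, and the graph and its susceptances vary freely. We show that the losses lie between two numbers, each given by a convex quadratic program with one variable per generator. Both bounds are sharp up to an additive error that depends on the spread of the generator parameters but not on the number of generators. The losses are the same for every network exactly when damping is proportional to inertia or disturbance variance is proportional to damping. When only the dampings differ, we find the infimum and supremum exactly. In that case a sufficiently stiff line is the cheapest network and a uniform complete graph is the most expensive, again up to errors independent of size.

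## I. Introduction

Keeping generators in step makes currents circulate between them, and these currents heat the lines. Bamieh and Gayme [1] expressed this cost as a squared $H^2$ norm and named it the price of synchrony. For $N$ identical generators and a common resistance-to-reactance ratio $\alpha$, they found that it is proportional to $N-1$ and independent of the network. They illustrated this with a line and a complete graph, which differ greatly in coherence and yet pay the same price.

A grid with highly distributed generation contains very different machines, and later work has relaxed the assumptions of [1]. Unequal line ratios are treated in [2], [3], and [2] reports only a weak dependence on connectivity. Closed-form $H^2$ norms are available when damping is proportional to inertia [4], or when disturbance variance is proportional to damping [5], [6]. For arbitrary generators, the tightest general bounds that we know of follow from Wang et al. [6] and refine those of Poolla, Bolognani and Dörfler [5]. They place the price between $\alpha(N-1)T_{\min}$ and $\alpha(N-1)T_{\max}$, where $T_i$ is half the ratio of disturbance variance to damping at bus $i$. They do not say which values in this interval occur.

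In this paper we fix the generators and determine the prices that can be obtained by choosing the graph and its susceptances. Our main result, equation (14), gives both ends of this range in the linearized model, with an error that does not grow with $N$ when the spread of the parameters is bounded. For any fixed mixture of generator types outside the two proportional cases, the range has width of order $N$. The bounded error is achieved by dense, stiff networks. For large $N$ and parameters in a compact set, bounded degrees and susceptances suffice to come within any fixed fraction of $N$.

The mechanism can be described as follows. Generator $i$ behaves like a body in contact with a heat bath at temperature $T_i$, and the network moves fluctuation energy from hot generators to cold ones. This lowers the stored energy, and hence the losses, if the cold generators dissipate faster. It raises the losses if they dissipate more slowly. Network design thus becomes a question of which generators should share their oscillation modes.

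That question has the same form as the information disclosure problem of Rayo and Segal [7]. They showed that optimal pools can be taken to be pairs and that their centres are ordered. Kramkov and Xu [8] gave a dual problem in terms of monotone sets, and Sayin and Başar [9] wrote such problems as programs over completely positive matrices. The energy exchange matrix of a network is nonnegative and positive semidefinite, but it is not given as a pooling. The two main steps here are to show that no such matrix beats the best pooling, and that the best pooling can be realized by a network with bounded total error.

Section II sets up the model. Section III derives the bounds, proves their sharpness and discusses their consequences. Section IV returns to the line and the complete graph, and Section V concludes. Two constructions are deferred to the Appendix.

## II. Problem Formulation

Consider $N\ge2$ generators with inertias $m_i>0$, dampings $\beta_i>0$ and disturbance strengths $\sigma_i\ge0$. Their angles obey

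$$m_i\ddot\theta_i+\beta_i\dot\theta_i=-\sum_j b_{ij}(\theta_i-\theta_j)+\sigma_i\mathrm w_i, \tag{1}$$

where the $\mathrm w_i$ are independent unit white noises. A *network* is a choice of susceptances $b_{ij}=b_{ji}\ge0$ whose graph is connected. We identify it with its Laplacian $L$.

Line $ij$ has conductance $\alpha b_{ij}$ with $\alpha>0$, so the instantaneous loss is $\alpha\,\theta^{\mathsf T}L\theta$. If $H$ is the system from $\mathrm w$ to $(\alpha L)^{1/2}\theta$, the price of synchrony is the stationary mean

$$\|H\|_2^2=\alpha\,E\{\theta^{\mathsf T}L\theta\}.$$

We define the damping rate, time constant and temperature of each generator by

$$\gamma_i=\frac{\beta_i}{m_i},\qquad \tau_i=\frac1{\gamma_i},\qquad T_i=\frac{\sigma_i^2}{2\beta_i}, \tag{2}$$

and the reference value

$$P_0=\sum_iT_i-\frac{\sum_i\sigma_i^2}{2\sum_i\beta_i}. \tag{3}$$

Let $M$, $D$ and $\Gamma$ be the diagonal matrices of the $m_i$, $\beta_i$ and $\gamma_i$. Put $\kappa=\gamma_{\max}/\gamma_{\min}$ and $\operatorname{osc}x=\max_ix_i-\min_ix_i$.

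Set $K=M^{-1/2}LM^{-1/2}$. Its kernel is spanned by the unit vector $u_1$ in the direction of $M^{1/2}\mathbf 1$. In the coordinates $q=K^{1/2}M^{1/2}\theta$ and $v=M^{1/2}\dot\theta$, the state matrix is

$$A=\underbrace{\begin{bmatrix}0&K^{1/2}\\-K^{1/2}&0\end{bmatrix}}_{J}-\begin{bmatrix}0&0\\0&\Gamma\end{bmatrix}\quad\text{on }\operatorname{ran}K\oplus\mathbb R^N, \tag{4}$$

and $v_i$ is driven by $\sqrt{2\gamma_iT_i}\,\mathrm w_i$.

The matrix $A$ is Hurwitz for every symmetric $K\succeq0$. Indeed, $J$ is skew, so an eigenvector whose eigenvalue has nonnegative real part has $v=0$. Then $K^{1/2}q=0$, and hence $q=0$.

*Remark 1.* For identical generators with $\sigma_i=1$, we have $\alpha P_0=\frac{\alpha}{2\beta}(N-1)$. This is the value derived in [1], whose boxed formula omits the factor $\frac12$.

*Remark 2.* As in [1], conductances enter the output but not the dynamics. We impose no geographic or budget constraints on the susceptances. Our bounds remain valid under such constraints, but need not remain sharp.

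## III. System Performance

We first express the price through a matrix that records how energy passes between generators. We then bound the resulting expression, and finally construct networks that nearly attain the bounds.

### Energy Exchange Between Generators

Let $f_j=(0,e_j)$, and let $\Sigma_j$ solve

$$A\Sigma_j+\Sigma_jA^{\mathsf T}=-2\gamma_jf_jf_j^{\mathsf T}. \tag{5}$$

Define $W_{ij}=\gamma_if_i^{\mathsf T}\Sigma_jf_i$. The stationary covariance is $\sum_jT_j\Sigma_j$, so $\gamma_iE\{v_i^2\}=(WT)_i$. This map from bath temperatures to kinetic temperatures, with its symmetry and positivity properties, is familiar from harmonic crystals [10] and statistical energy analysis [11]. We prove what we need.

Call a symmetric matrix *admissible* if it is entrywise nonnegative, positive semidefinite, and has row sums $\gamma_1,\dots,\gamma_N$.

**Lemma 1.** *For every symmetric $K\succeq0$, the matrix $W=W(K)$ is admissible. It equals $\Gamma$ if $K$ is diagonal. For any two such matrices $K$ and $K'$,*

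$$\sum_{i,j}|W_{ij}(K)-W_{ij}(K')|\le4N\sqrt{\kappa\|K-K'\|}. \tag{6}$$

*Proof.* Since $A+A^{\mathsf T}=-2\sum_j\gamma_jf_jf_j^{\mathsf T}$, uniqueness in (5) gives $\sum_j\Sigma_j=I$. This gives the row sums.

Let $g_{ij}(t)=\sqrt{\gamma_i\gamma_j}\,f_i^{\mathsf T}e^{At}f_j$ for $t\ge0$. The Fourier transform of $g$ is

$$G(\xi)=(I+\mathbf jB(\xi))^{-1},\qquad B(\xi)=\Gamma^{-1/2}(\xi I-K/\xi)\Gamma^{-1/2}.$$

As $B$ is real symmetric, $G$ is symmetric, $\|G\|\le1$, and $\operatorname{Re}G=(I+B^2)^{-1}\succeq0$. Parseval's identity, applied to $g$ and to its even extension, gives

$$W_{ij}=2\int_0^\infty g_{ij}^2\,dt=\frac1\pi\int_{\mathbb R}|G_{ij}|^2d\xi=\frac2\pi\int_{\mathbb R}(\operatorname{Re}G_{ij})^2d\xi. \tag{7}$$

Thus $W$ is symmetric and nonnegative, and it is diagonal when $K$ is. The last expression is positive semidefinite by the Schur product theorem.

Put $\epsilon=\|K-K'\|/\gamma_{\min}$. The resolvent identity gives $\|G-G'\|\le\min(2,\epsilon/|\xi|)$, so $\int\|G-G'\|_F^2\,d\xi\le8N\epsilon$. By (7) and Cauchy–Schwarz, the left side of (6) is at most $(8N\epsilon/\pi)^{1/2}\cdot2(N\gamma_{\max})^{1/2}$, which proves (6). ∎

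For an admissible $W$ and $x,y\in\mathbb R^N$, define

$$\mathcal E_W(x,y)=x^{\mathsf T}(\Gamma-W)y=\frac12\sum_{i,j}W_{ij}(x_i-x_j)(y_i-y_j). \tag{8}$$

We write $\mathcal E_L$ when $W$ comes from the network $L$.

A virial argument relates this form to the losses. A related trace identity appears in [5]. Let $\omega=\dot\theta$ and

$$\phi=\theta-\frac{\sum_i\beta_i\theta_i}{\sum_i\beta_i}\mathbf 1,\qquad\bar\omega=\frac{\sum_i\beta_i\omega_i}{\sum_i\beta_i},\qquad p=\sum_im_i\omega_i.$$

These are linear functions of $(q,v)$, and $\mathbf 1^{\mathsf T}D\phi=0$. By Itô's formula, $\phi^{\mathsf T}M\omega+\frac12\phi^{\mathsf T}D\phi$ and $p^2$ have respective drifts

$$|v|^2-\bar\omega p-\theta^{\mathsf T}L\theta\qquad\text{and}\qquad\sum_i\sigma_i^2-2\bar\omega p\sum_i\beta_i.$$

Both drifts have stationary mean zero. Moreover $E\{|v|^2\}=\tau^{\mathsf T}WT=\sum_iT_i-\mathcal E_L(\tau,T)$. Therefore

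$$\|H\|_2^2=\alpha\big(P_0-\mathcal E_L(\tau,T)\big). \tag{9}$$

### $H^2$ Norm Bounds

Fix $x,y\in\mathbb R^N$. Write $i\prec j$ if $x_i<x_j$ and $y_i<y_j$, and in that case put $\ell_{ij}=\sqrt{(x_j-x_i)(y_j-y_i)}$. Define

$$\Delta(x,y)=\min_{r\in\mathbb R^N}\Big\{\sum_i\gamma_ir_i^2\ :\ r_j-r_i\ge\ell_{ij}\text{ whenever }i\prec j\Big\}. \tag{10}$$

The vector $(x+y)/2$ is feasible, so this strictly convex program has a unique minimizer.

**Lemma 2.** *Every admissible $W$ satisfies $\mathcal E_W(x,y)\le\Delta(x,y)$.*

*Proof.* A feasible $r$ satisfies $(x_i-x_j)(y_i-y_j)\le(r_i-r_j)^2$ for all $i,j$. Using first $W_{ij}\ge0$ and then $W\succeq0$,

$$\mathcal E_W(x,y)\le\mathcal E_W(r,r)=r^{\mathsf T}\Gamma r-r^{\mathsf T}Wr\le r^{\mathsf T}\Gamma r.\qquad∎$$

### Networks That Approach the Bounds

Let $z_i=(x_i,y_i)$, and let $c(z)$ be the product of the two coordinates of $z\in\mathbb R^2$. A *pooling* divides each generator among finitely many nonempty pools $e$, in shares $\pi_{ie}\ge0$ with $\sum_e\pi_{ie}=1$. Pool $e$ has weight and centre

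$$w_e=\sum_i\gamma_i\pi_{ie},\qquad a_e=\frac1{w_e}\sum_i\gamma_i\pi_{ie}z_i.$$

The matrix $W^\pi_{ij}=\sum_e\gamma_i\gamma_j\pi_{ie}\pi_{je}/w_e$ is admissible. The *value* of the pooling is

$$V(\pi)=\mathcal E_{W^\pi}(x,y)=\sum_i\gamma_ic(z_i)-\sum_ew_ec(a_e)=\sum_{i,e}\gamma_i\pi_{ie}\,c(z_i-a_e). \tag{11}$$

For any point $\bar a$,

$$\sum_i\gamma_i\pi_{ie}\,c(z_i-\bar a)=\sum_i\gamma_i\pi_{ie}\,c(z_i-a_e)+w_e\,c(a_e-\bar a). \tag{12}$$

Hence merging several pools into one with centre $\bar a$ changes the value by $\sum_ew_ec(a_e-\bar a)$, summed over the merged pools.

The next lemma is the usual light-damping limit. It says that each mode of a stiff network acts as a pool.

**Lemma 3.** *Suppose $K$ comes from a network and has simple eigenvalues, with orthonormal eigenvectors $u_1,\dots,u_N$. Then $W(sK)\to W^\pi$ as $s\to\infty$, where $\pi_{ik}=u_k(i)^2$.*

*Proof.* The matrix $J$ has simple eigenvalues. Its unit eigenvectors $\zeta$ are $(0,u_1)$ and $(\pm\mathbf ju_k,u_k)/\sqrt2$ for $k\ge2$. Replacing $K$ by $sK$ replaces $J$ by $\sqrt sJ$.

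Since $0\preceq\Sigma_j\preceq I$, it suffices to identify an arbitrary limit point $\Sigma$ of $\Sigma_j$. Dividing (5) by $\sqrt s$ shows that $\Sigma$ commutes with $J$. Thus $\Sigma=\sum_\zeta\mu_\zeta\zeta\zeta^*$.

Multiply (5) by $\zeta^*$ on the left and $\zeta$ on the right. The terms containing $J$ cancel for every $s$. In the limit we obtain $\mu_\zeta=\gamma_ju_k(j)^2/(u_k^{\mathsf T}\Gamma u_k)$ for each $\zeta$ built from $u_k$. Therefore $\gamma_if_i^{\mathsf T}\Sigma f_i=W^\pi_{ij}$. ∎

We next show that a pooling attains the bound of Lemma 2. The use of pairs and the merging argument follow [7].

**Lemma 4.** *Some pooling has value $\Delta(x,y)$. Its centres satisfy $c(a_e-a_{e'})\le0$ for all $e,e'$.*

*Proof.* Let $r$ minimize (10), and call $i\prec j$ *tight* if $r_j-r_i=\ell_{ij}$. The optimality conditions give flows $F_{ij}\ge0$ on tight pairs with

$$\gamma_ir_i=\sum_hF_{hi}-\sum_jF_{ij}.$$

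Among all such flows, choose one that minimizes $\sum F_{ij}$.

If $i\prec j\prec k$, Cauchy–Schwarz gives the reverse triangle inequality $\ell_{ik}\ge\ell_{ij}+\ell_{jk}$. So if $F_{ij}$ and $F_{jk}$ were both positive, then

$$\ell_{ik}\le r_k-r_i=\ell_{ij}+\ell_{jk}\le\ell_{ik}.$$

The pair $i\prec k$ would be tight, and sending flow directly from $i$ to $k$ would lower $\sum F_{ij}$. Hence no generator has both inflow and outflow. It follows that $F_{ij}>0$ implies $r_i<0<r_j$, and that the total flow at $i$ is $\gamma_i|r_i|$.

For each $F_{ij}>0$, form a pool with share $F_{ij}/(\gamma_i|r_i|)$ of $i$ and share $F_{ij}/(\gamma_jr_j)$ of $j$. Put each generator with $r_i=0$ in a pool by itself. The shares of each generator sum to one, and (11) gives

$$V=\sum F_{ij}\frac{\ell_{ij}^2}{|r_i|+r_j}=\sum F_{ij}(r_j-r_i)=\sum_i\gamma_ir_i^2=\Delta(x,y).$$

Merging $e$ and $e'$ would add $\frac{w_ew_{e'}}{w_e+w_{e'}}c(a_e-a_{e'})$ to the value. By Lemma 2 this cannot be positive. ∎

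A general pooling need not come from an orthonormal basis, so we first round it to a partition, that is, a pooling whose shares are all $0$ or $1$. Put

$$\rho=\gamma_{\max}\operatorname{osc}x\,\operatorname{osc}y.$$

Both $V$ and $\Delta$ are unchanged by adding constants to $x$ or $y$, and both are positively homogeneous in each of $x$, $y$ and $\gamma$. They vanish if $\rho=0$. When comparing poolings we may therefore use the *normalization* $x,y\in[0,1]^N$, $\gamma_{\max}=1$, $\rho=1$.

**Lemma 5.** *Some partition into at most $\sqrt{5N}$ parts has value at least $\Delta(x,y)-361\kappa\rho$.*

The proof is in the Appendix.

**Lemma 6.** *If a partition has value $V$, then $\sup_L\mathcal E_L(x,y)\ge V-6\rho$.*

*Proof.* Let $X=\operatorname{diag}x$ and $Y=\operatorname{diag}y$. Every orthonormal basis $(u_k)$ defines a pooling $\pi_{ik}=u_k(i)^2$.

*Step 1: a basis with value $V$.* A traceless real symmetric matrix has zero diagonal in some orthonormal basis. To see this, choose a unit vector on which its quadratic form vanishes, and apply induction on the orthogonal complement.

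For a part $S$ with centre $(\bar x,\bar y)$, apply this fact to $\Gamma(X-\bar xI)$ on $\mathbb R^S$. The resulting pools all have centres with first coordinate $\bar x$. By (12), merging them back into $S$ does not change the value. Doing this for all parts gives a basis $(\tilde u_k)$ of $\mathbb R^N$ with value $V$.

*Step 2: inserting the zero mode.* Use the normalization. Let $O$ be a Householder reflection, or the identity, with $O\tilde u_1=u_1$. Put $u_k=O\tilde u_k$. If $0\preceq Z\preceq I$, then $OZO-Z$ has rank at most two and norm at most one. Therefore

$$\sum_k|u_k^{\mathsf T}Zu_k-\tilde u_k^{\mathsf T}Z\tilde u_k|\le2.$$

In (11), the term $w_kc(a_k)$ equals $\Phi(u_k^{\mathsf T}\Gamma u_k,\,u_k^{\mathsf T}\Gamma Xu_k,\,u_k^{\mathsf T}\Gamma Yu_k)$, where $\Phi(w,s,t)=st/w$. On the convex set $\{w>0,\ 0\le s,t\le w\}$, each partial derivative of $\Phi$ has modulus at most one. Taking $Z=\Gamma,\Gamma X,\Gamma Y$ shows that the value changes by at most $6$, which is $6\rho$ in the original units.

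*Step 3: a network with these modes.* Let

$$K=I-u_1u_1^{\mathsf T}+\epsilon\sum_{k\ge2}k\,u_ku_k^{\mathsf T},\qquad L=M^{1/2}KM^{1/2}.$$

Then $L\mathbf 1=0$. At $\epsilon=0$, the off-diagonal entries of $L$ are $-m_im_j/\sum_km_k<0$. So for small $\epsilon>0$, $L$ is a network and $K$ has simple eigenvalues. Now apply Lemma 3 to $sL$. ∎

Lemmas 1, 2, 5 and 6 show that, for all $x,y\in\mathbb R^N$,

$$\Delta(x,y)-367\kappa\rho\ \le\ \sup_L\mathcal E_L(x,y)\ \le\ \Delta(x,y). \tag{13}$$

Take $x=\tau$ and $y=\pm T$, so that $\rho=(\kappa-1)\operatorname{osc}T$, and use (9). The attainable prices form an interval, since the networks form a convex set on which the price is continuous. We have proved the main result.

**Theorem 1.** *In the model of Section II, every network satisfies*

$$\boxed{\ \alpha\big(P_0-\Delta(\tau,T)\big)\ \le\ \|H\|_2^2\ \le\ \alpha\big(P_0+\Delta(\tau,-T)\big).\ } \tag{14}$$

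*The prices of all networks form an interval, and each of its ends lies within $367\,\alpha\kappa(\kappa-1)\operatorname{osc}T$ of the corresponding bound.*

### Interpretations for Swing Dynamics

We can now say exactly when the invariance found in [1] holds. The two sufficient conditions below are the proportional cases of [4]–[6].

**Corollary 1.** *The price is the same for every network if and only if all $\gamma_i$ are equal or all $T_i$ are equal. It then equals $\alpha P_0$.*

*Proof.* Sufficiency follows from (8) and (9). If neither $\tau$ nor $T$ is constant, some pair has $(\tau_i-\tau_j)(T_i-T_j)\ne0$. For the graph whose only line is $ij$, (7) shows that $W_{ij}=W_{ji}>0$ and that all other off-diagonal entries vanish. Hence $\mathcal E_W(\tau,T)\ne0$. For the graph with no lines, $\mathcal E_W=0$. By (6), both values are limits of values for connected networks. ∎

Replacing each generator by $n$ copies multiplies both numbers $\Delta$ by $n$, because the unique minimizer of (10) treats copies alike. The error in Theorem 1 is unchanged. Outside the two proportional cases, at least one of the numbers $\Delta$ is positive. So for a fixed mixture of types the range has width of order $N$, and (14) determines it up to $O(1)$.

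The networks of Lemma 6 are dense and stiff. Neither feature is needed to leading order.

**Proposition 1.** *Let $\mathcal K\subset(0,\infty)^2\times[0,\infty)$ be compact, and let $\eta>0$. There is a constant $C=C(\mathcal K,\eta)$ with the following property. If $N\ge C$ and all $(m_i,\beta_i,\sigma_i)\in\mathcal K$, then each bound in (14) is attained to within $\alpha\eta N$ by a network with degrees at most $C$ and nonzero susceptances in $[1/C,C]$.*

The proof is in the Appendix.

*Remark 3.* The other two readings of the $H^2$ norm in [1] also apply. Thus (14) gives the range of the expected total loss after independent, centred initial momenta of variances $\sigma_i^2$. It also gives the range of the summed losses after separate impulses of sizes $\sigma_i$.

*Remark 4.* Suppose a frequency penalty $\sum_is_i\omega_i^2$ is added, as in [5]. The mean cost becomes

$$\alpha P_0+\sum_i\frac{s_iT_i}{m_i}-\mathcal E_L(x,T),\qquad x_i=\frac{\alpha m_i+s_i}{\beta_i}.$$

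So (13) determines its range in the same way.

## IV. Examples

### The Line and the Complete Graph

The two networks that tie in [1] move to opposite ends of the range when the dampings differ.

**Proposition 2.** *Let $m_i=\sigma_i=1$ for all $i$, and put $\bar\beta=\frac1N\sum_i\beta_i$.*

*(a) For every $N\ge2$,*

$$\inf_L\|H\|_2^2=\frac{\alpha(N-1)}{2\bar\beta},\qquad\sup_L\|H\|_2^2=\frac\alpha2\Big(\sum_i\frac1{\beta_i}-\frac1{\bar\beta}\Big).$$

*(b) Place the generators in any order on a line with equal susceptances $b$. As $b\to\infty$, the price tends to a limit within $\alpha(\kappa-1)/(2\beta_{\min})$ of the infimum.*

*(c) For the complete graph with equal susceptances of any size, the price is within $3\alpha(\kappa-1)/(2\beta_{\min})$ of the supremum.*

*Proof.* (a) Here $T=\tau/2$, so $\Delta(\tau,-T)=0$. The vector $r_i=(\tau_i-1/\bar\beta)/\sqrt2$ is feasible for $\Delta(\tau,T)$ and has cost $\frac12(\sum_i1/\beta_i-N/\bar\beta)$. Both inequalities now follow from (14).

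By Lemma 1, $sL$ approaches the upper value as $s\to0$. If $L$ has simple eigenvalues, Lemma 3 and (9) show that, as $s\to\infty$, the price of $sL$ tends to

$$\frac\alpha2\sum_{k\ge2}\frac1{u_k^{\mathsf T}Du_k}. \tag{15}$$

The compression of $D-\bar\beta I$ to $\mathbf 1^\perp$ is traceless. Hence $\mathbf 1^\perp$ has an orthonormal basis with $u_k^{\mathsf T}Du_k=\bar\beta$ for all $k$. Step 3 of Lemma 6 realizes this basis, which gives the infimum.

(b) The line has simple eigenvalues and eigenvectors

$$u_{k+1}(i)=\sqrt{2/N}\cos\big(\pi k(i-\tfrac12)/N\big),\qquad1\le k<N.$$

Thus $u_{k+1}^{\mathsf T}Du_{k+1}=\bar\beta+\epsilon_k$, where $\epsilon_k=\frac1N\sum_i\beta_i\cos(2\pi k(i-\frac12)/N)$. Taking the trace of $D$ gives $\sum_k\epsilon_k=0$. Parseval's identity for the discrete Fourier transform gives

$$\sum_k\epsilon_k^2\le\frac1N\sum_i\beta_i^2-\bar\beta^2\le(\kappa-1)\bar\beta^2.$$

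The claim follows by inserting

$$\frac1{\bar\beta+\epsilon_k}=\frac1{\bar\beta}-\frac{\epsilon_k}{\bar\beta^2}+\frac{\epsilon_k^2}{\bar\beta^2(\bar\beta+\epsilon_k)}$$

into (15) and using $\bar\beta+\epsilon_k\ge\beta_{\min}$.

(c) Here $K=\lambda(I-u_1u_1^{\mathsf T})$ for some $\lambda>0$. Let $G$ be as in Lemma 1, and let $G_0$ be the corresponding diagonal matrix for $\lambda I$. Bounding the smallest singular value of $B(\xi)$ from below gives

$$\|G(\xi)\|^2\le\sum_{\mu\in\{0,\lambda\}}\Big(1+\frac{(\xi-\mu/\xi)^2}{\gamma_{\max}^2}\Big)^{-1}.$$

The term $\mu=\lambda$ alone bounds $\|G_0(\xi)\|^2$. By the scalar case of Lemma 1 and (7), each term integrates to $\pi\gamma_{\max}$.

The difference $G-G_0$ has rank one, so its Frobenius and operator norms agree. Hence

$$\sum_{i\ne j}W_{ij}\le\frac1\pi\int\|G-G_0\|^2d\xi\le\frac2\pi\int\big(\|G\|^2+\|G_0\|^2\big)d\xi\le6\gamma_{\max}.$$

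By (8), $|\mathcal E_L(\tau,T)|\le3(\kappa-1)\operatorname{osc}T$. Finally, $\operatorname{osc}T\le1/(2\beta_{\min})$ and the supremum is $\alpha P_0$. ∎

For large $N$, the price of the complete graph divided by that of the stiff line is therefore close to the arithmetic mean of the dampings divided by their harmonic mean. This ratio can be arbitrarily large. If half the dampings equal $1$ and half equal $9$, it is $25/9$.

### Four Types of Generators

Let $\beta_i=1$, and take equally many generators of each of the four types with $m_i\in\{1,9\}$ and $T_i\in\{1,9\}$. Then $P_0=5(N-1)$.

In each of the two programs (10), only one pair of types is constrained. It has $\ell=8$ and damping rates $1$ and $1/9$. Therefore

$$\Delta(\tau,\pm T)=\frac N4\cdot\frac{1\cdot\frac19}{1+\frac19}\cdot64=1.6N.$$

As $N\to\infty$, the ends of the range of $\|H\|_2^2/(\alpha N)$ tend to $3.4$ and $6.6$. The bounds of [5], [6] give $1$ and $9$.

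The lower end is approached by letting the heavy, noisy machines share their modes with the light, quiet ones, and tying the other two types weakly. Pooling all four types together has value zero, so it saves nothing to leading order.

## V. Conclusions

In the linearized model of [1], the price of synchrony is independent of the network in exactly two proportional cases. For any other fixed mixture of generators, the choice of network changes the price by an amount of order $N$, and two quadratic programs locate the extremes up to a bounded error. The number of lines is a poor guide to this effect: when only the dampings differ, a stiff line is nearly best and a uniform complete graph is nearly worst. What matters is which generators share oscillation modes. We have not determined the range for a prescribed graph, under a susceptance budget, or with unequal line ratios.

## Appendix

### Proof of Lemma 5

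Use the normalization, so that $\gamma_i\in[1/\kappa,1]$. Start from the pooling of Lemma 4.

*Step 1: merging nearby pools.* Let $t_e\in[-1,1]$ be the first coordinate of $a_e$ minus the second. Since $c(a_e-a_{e'})\le0$, we have $\|a_e-a_{e'}\|_1=|t_e-t_{e'}|$. Arrange the pools in increasing order of $t_e$ as consecutive left-open intervals of lengths $\sum_i\pi_{ie}$. They fill $(0,N]$ and define a nondecreasing step function $t$ on it.

Cut $(0,N]$ from left to right into blocks of integer lengths $n_k$. Let $\delta_k$ be the oscillation of $t$ on block $k$, and choose each $n_k$ as large as possible subject to $n_k\delta_k\le2$. Length one is always allowed. Monotonicity gives $\sum_k\delta_k\le2$.

If any block but the last is extended by one unit, its oscillation exceeds $2/(n_k+1)\ge1/n_k$. The extended blocks of even index are disjoint, as are those of odd index, so their oscillations sum to at most $4$. Including the last block,

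$$\sum_k\frac1{n_k}\le5. \tag{16}$$

Since $\sum_kn_k=N$, Cauchy–Schwarz shows that there are at most $\sqrt{5N}$ blocks.

Split pools proportionally at the cuts, which changes neither centres nor value. Then merge the pools within each block. This gives shares $p_{ik}$ and centres $\bar a_k$ with

$$\sum_ip_{ik}=n_k,\qquad\sum_ip_{ik}\gamma_i(z_i-\bar a_k)=0. \tag{17}$$

Each centre in block $k$ is within $\ell^1$ distance $\delta_k$ of $\bar a_k$, and $|c(z)|\le\|z\|_1^2/4$. By (12), merging costs at most $\sum_kn_k\delta_k^2/4\le1$. Thus

$$\Lambda(p):=\sum_{i,k}p_{ik}\gamma_i\,c(z_i-\bar a_k)\ge\Delta-1.$$

From now on the points $\bar a_k$ are fixed, so $\Lambda$ is linear in $p$.

*Step 2: rounding.* We use the iterative method of Beck and Fiala [12]. Suppose that $h>0$ entries of $p$ lie strictly between $0$ and $1$. Call a block *active* if it has at least seven such entries.

We seek a perturbation of these $h$ entries that preserves every sum $\sum_kp_{ik}$, and also the three scalar equations (17) of each active block. A generator with a fractional entry has at least two. So there are at most $h/2+3h/7<h$ homogeneous linear conditions, and a nonzero perturbation exists. Choose its sign so that $\Lambda$ does not decrease, and move until another entry reaches $0$ or $1$.

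Repeating this produces a partition $(S_k)$ with $\Lambda\ge\Delta-1$. A block satisfies (17) up to the moment it is first inactive. After that, at most six of its entries change. All coefficients in (17) have modulus at most one. Hence, with $R_k=\sum_{i\in S_k}\gamma_i(z_i-\bar a_k)$,

$$|S_k|\ge n_k-6,\qquad\|R_k\|_\infty\le6.$$

*Step 3: the value.* Discard empty parts, and put $w_k=\sum_{i\in S_k}\gamma_i$. By (12), the partition has value $\Lambda-\sum_kc(R_k)/w_k$.

If $n_k\le12$, then $\|R_k\|_\infty\le w_k$ gives $|c(R_k)|/w_k\le6\le72/n_k$. If $n_k>12$, then $w_k\ge n_k/(2\kappa)$ gives $|c(R_k)|/w_k\le72\kappa/n_k$. By (16), the value is at least $\Delta-1-360\kappa$. ∎

### Proof of Proposition 1

Take $x=\tau$ and $y=\pm T$. Implied constants depend only on $\mathcal K$. Fix an integer $n\ge2$, and start from the partition of Lemma 5.

Divide each part $S$ with at least $n$ elements uniformly at random into clusters of prescribed sizes in $[n,2n)$. Keep each smaller part as one cluster. Let $a_S$ be the centre of $S$. For a cluster $S'\subset S$, the vector $R=\sum_{i\in S'}\gamma_i(z_i-a_S)$ is the sum of a sample drawn without replacement from a bounded population of mean zero. So $E\{|R|^2\}=O(|S'|)$.

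By (12), the expected loss of value is $O(1)$ for each new cluster. Some division therefore has value at least $\Delta-O(1+N/n)$. It has at most $N/n+\sqrt{5N}$ clusters.

Let $\rho_0$ bound $\rho$ for all collections of generators from $\mathcal K$. Apply Lemma 6 to each cluster $S'$ with its one-part partition, whose value we call $V(S')$. This gives a network on $S'$ with

$$\mathcal E_L(\tau,\pm T)>V(S')-6\rho_0-1.$$

For a single generator this is trivial. For fixed $L$, both sides are continuous in the generator parameters, the left side by (9). By compactness, a finite list of networks serves for all clusters of size less than $2n$. This list depends only on $\mathcal K$ and $n$.

For the disjoint union of the cluster networks, $W$ is block diagonal, so the values of $\mathcal E$ add. Join one bus from each cluster into a path with susceptances $\epsilon$. This changes $K$ by $O(\epsilon)$ in norm, so by (6) it changes $\mathcal E$ by $O(N\sqrt\epsilon)$. The resulting connected network has degrees at most $2n$ and satisfies

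$$\mathcal E_L(\tau,\pm T)\ge\Delta(\tau,\pm T)-O\big(N/n+\sqrt N+N\sqrt\epsilon\big).$$

Choose $n$ large, then $\epsilon$ small, and then $C$ large. ∎
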